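\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\range}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\err}{\|\xad-\xdag\|_1}

\begin{document}

\title{Convergence rates in $\ell^1$-regularization when the noise is not small in norm}
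\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence rates of Flemming and Hegland for $\ell^1$-regularization with non-sparse solutions, and their later extension to all injective weak$^*$-to-weak continuous operators, rest on a bound for the norm of the noise. We remove this requirement. For $p$-convex data spaces we identify a function of the individual noise which bounds the error from below and, up to constants and a noise-free bias term, from above. This gives a necessary and sufficient condition on the noise for the known rate, and faster rates for milder noise. A discrepancy principle attains these rates without information on the solution. The results cover Gaussian white noise for general operators. For the integration operator with the Haar basis we find the exact order of the white noise error for every non-sparse solution.
\end{abstract}

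\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 62G05

\section{Introduction}

Let $A:\ell^1\to Y$ be a bounded linear operator from the space of absolutely summable real sequences into a real Banach space. To recover $\xdag\in\ell^1$ from data $\yd=A\xdag+\xi$ with noise $\xi$, one computes a solution $\xad$ of
\begin{equation}\label{eq:tikh}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_1\to\min_{x\in\ell^1},\qquad 1\le p<\infty,\quad\alpha>0.
\end{equation}
We do not suppose that $\xdag$ is sparse. If $\|\xi\|_Y\le\delta$ and $\alpha$ is chosen by the discrepancy principle, the known estimates have the form
\begin{equation}\label{eq:known}
\err\le C\inf_{n\in\N}(\sigma_n+\gamma_n\delta),\qquad\sigma_n:=\sum_{k>n}|\xdag_k|,
\end{equation}
with numbers $\gamma_n$ that depend on $A$. Burger, Flemming and Hofmann \cite{BFH} proved \eqref{eq:known} when all unit sequences $e^{(k)}$ lie in the range $\range(A^*)$. The main theorem of Flemming and Hegland \cite{FH} needs only an approximate form of this condition; see also \cite{FHV}. Flemming and Gerth \cite{FG} then showed that injectivity and weak$^*$-to-weak continuity of $A$ are enough. Weaker topologies are treated in \cite{GH} and non-injective operators in \cite{F18}. Converse results for operators that are equivalent to diagonal ones are given in \cite{MH}.

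These extensions of \eqref{eq:known} concern the operator and the solution. Our subject is the remaining hypothesis, $\|\xi\|_Y\le\delta$. We replace the number $\|\xi\|_Y$ by a function $N_\xi(\alpha)$, which is essentially the $\ell^1$-norm of the output of \eqref{eq:tikh} when the data consist of the noise alone. If $Y$ is $p$-convex, for example a Hilbert space with $p=2$, our main result (Theorem~\ref{th:main}) states that
\begin{equation}\label{eq:intro}
N_\xi(\alpha)\le\err\le C\bigl(\Psi_\beta(\alpha)+N_\xi(\theta\alpha)\bigr),\qquad 0<\theta<\beta\le1,
\end{equation}
for every $\xdag$, every $\alpha$ and every single $\xi$. The bias term $\Psi_\beta$ does not depend on the noise. The theorem also provides a discrepancy principle built on $N_\xi$. With it, \eqref{eq:known} remains true when $\delta$ bounds only a weak-type quantity $|\xi|_*\le\|\xi\|_Y$, which can be small while $\|\xi\|_Y$ is arbitrarily large. For $p=2$, estimate \eqref{eq:known} becomes the member $\nu=1$ of a scale
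\begin{equation}\label{eq:scale}
\err\le C\inf_{n\in\N}\bigl(\sigma_n+\gamma_n^{2\nu/(1+\nu)}\delta\bigr),\qquad 0<\nu<\infty,
\end{equation}
in which $\nu$ describes the roughness of the noise. White noise is covered with $\nu=1+1/a$ whenever $\|Ae^{(k)}\|_Y=\cO(k^{-a})$. A weaker form of \eqref{eq:intro} holds in all Banach spaces.

Several ideas that we use come from earlier work on large noise. Weakly bounded noise was studied in \cite{ELN}, and discrepancy principles in weaker Hilbert norms in \cite{BM}. Burger, Helin and Kekkonen \cite{BHK} treat convex penalties by imposing an approximate source condition on the noise, and obtain upper bounds for Bregman distances. Rates for $\ell^1$-penalties with random noise are proved in \cite{HM} for finitely smoothing operators and smooth wavelets, and in \cite{RBHL} for a learning model. For finite-dimensional least squares, error estimates under the condition $\|A^*\xi\|_\infty\le\theta\alpha$ are standard, see \cite{BRT}. This is the case $N_\xi(\theta\alpha)=0$ of \eqref{eq:intro}, and our upper bound uses the same comparison argument at a shifted point. The closest relative of our lower bound is the noise barrier of Bellec \cite{Bellec}, which bounds the prediction error $\|A\xad-A\xdag\|_Y$ from below by its value for pure noise. To our knowledge, the two-sided estimate of the $\ell^1$-error and the associated discrepancy principle are new.

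Section~\ref{s2} recalls the known rates, and Section~\ref{s3} contains the main theorem and its converse. White noise is treated in Section~\ref{s4}. In Section~\ref{s5} we return to the two examples of \cite{FH}.

\section{Convergence rates for norm-bounded noise and a counter example}\label{s2}

The following assumption is in force throughout. It is implied by the hypotheses of \cite{FH}.

\begin{assumption}\label{as:A}
The operator $A$ is injective and $Ae^{(k)}\rightharpoonup0$ in $Y$.
\end{assumption}

The second condition means that $\range(A^*)\subseteq c_0$. Hence $A$ is weak$^*$-to-weak continuous and \eqref{eq:tikh} has minimizers. By injectivity and the Hahn--Banach theorem, $\range(A^*)$ is dense in $c_0$. Rates are usually derived from a variational inequality.

\medskip\noindent\textbf{Condition (VIE).}
For some $\beta\in(0,1]$ and some continuous, concave, non-decreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$,
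\begin{equation}\label{eq:vi}
\beta\|h\|_1\le\|\xdag+h\|_1-\|\xdag\|_1+\varphi(\|Ah\|_Y)\qquad\text{for all }h\in\ell^1.
\end{equation}

For $\|\xi\|_Y\le\delta$ this condition yields the rate $\cO(\varphi(\delta))$, see \cite{HofMat}. In \cite{FH} it is verified with
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}(\sigma_n+\gamma_nt),
\end{equation}
where $\beta$ and $\gamma_n$ are computed from a collection of source sets. By \cite[Corollaries~10 and~11]{FG}, Assumption~\ref{as:A} alone implies that for each $\beta\in(0,1)$ there is a non-decreasing positive sequence $(\gamma_n)$, independent of $\xdag$, for which (VIE) holds with \eqref{eq:phi}. Below, $(\beta,(\gamma_n))$ may be any pair with which (VIE) and \eqref{eq:phi} hold.

We use \eqref{eq:vi} in a conjugate form, in the spirit of \cite{Grasmair}. Write $S(y):=\frac1p\|y\|_Y^p$, and for $\beta\in[-1,1]$ and $\alpha>0$ define the \emph{bias function}
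\begin{equation}\label{eq:Psi}
\Psi_\beta(\alpha):=\sup_{h\in\ell^1}\Bigl(\beta\|h\|_1-\|\xdag+h\|_1+\|\xdag\|_1-\frac{S(Ah)}{\alpha}\Bigr).
\end{equation}
It has values in $[0,2\|\xdag\|_1]$ and is non-decreasing in $\alpha$ and in $\beta$.

\begin{proposition}\label{pro:Psi}
\begin{itemize}
\item[(i)] If $p>1$ and $K\ge1$, then $\Psi_\beta(K\alpha)\le K^{1/(p-1)}\Psi_\beta(\alpha)$.
\item[(ii)] Under (VIE) we have $\Psi_\beta(\alpha_\delta)\le\varphi(\delta)$ for $\alpha_\delta:=\delta^p/(p\varphi(\delta))$.
\item[(iii)] Under (VIE) with \eqref{eq:phi} we have $\Psi_\beta(\alpha)\to0$ as $\alpha\to0$. If $p=2$, then $\Psi_\beta(\alpha)\le2\inf_n(\sigma_n+\gamma_n^2\alpha)$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\lambda=K^{-1/(p-1)}\le1$. By convexity of the norm, the bracket in \eqref{eq:Psi} at $(\lambda h,\alpha)$ is at least $\lambda$ times the bracket at $(h,K\alpha)$. This is (i). Under (VIE),
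$$\Psi_\beta(\alpha)\le\sup_{t\ge0}\Bigl(\varphi(t)-\frac{t^p}{p\alpha}\Bigr).$$
For $\alpha=\alpha_\delta$ the last bracket is at most $\varphi(\delta)$ if $t\le\delta$. It is non-positive if $t\ge\delta$, since then $\varphi(t)\le\varphi(\delta)t/\delta$. This gives (ii). For (iii) insert $\varphi(t)\le2\sigma_n+2\gamma_nt$ and maximize over $t$.
\end{proof}

A diagonal operator already shows that the norm of the noise does not determine its effect on the solution.

\begin{example}[diagonal operator]\label{ex:diag}
Let $Y=\ell^2$, $p=2$, $[Ax]_k=x_k/k$ and $\xdag=0$. Componentwise minimization gives
$$\err=\sum_{k=1}^\infty\bigl(k|\xi_k|-\alpha k^2\bigr)_+\le\frac{\|\xi\|_Y^2}{4\alpha}.$$
For $\xi=\delta e^{(n)}$ the error has the worst-case order $\delta^2/\alpha$ only if $\alpha$ is comparable to $\delta/n$. On the other hand, let $\xi_k=\delta k^{-1/2}$ for $k\le n$ and $\xi_k=0$ otherwise. Only indices $k\le(\delta/\alpha)^{2/3}$ contribute, so the error is at most $\delta^2/\alpha$ for all $\alpha$ and $n$. Yet $\|\xi\|_Y\ge\delta\sqrt{\log n}$ is unbounded.
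\end{example}

\section{Convergence rates if the noise is not small in norm}\label{s3}

For $\xi\in Y$ and $h\in\ell^1$ put $F_\xi(h):=S(\xi-Ah)-S(\xi)$. Then \eqref{eq:tikh} is equivalent to
\begin{equation}\label{eq:tikh2}
F_\xi(x-\xdag)+\alpha\|x\|_1\to\min_{x\in\ell^1},
\end{equation}
and
\begin{equation}\label{eq:shift}
F_\xi(u+h)=F_\xi(u)+F_{\xi-Au}(h)\qquad\text{for all }u,h\in\ell^1.
\end{equation}

We speak of the \emph{Hilbert case} if $Y$ is a Hilbert space and $p=2$. Then
$$F_\xi(h)=\tfrac12\|Ah\|_Y^2-\la A^*\xi,h\ra$$
depends on $\xi$ only through $A^*\xi$. In this case we also admit noise outside $Y$: a noise $\xi$ is specified by an arbitrary element of $c_0$, denoted by $A^*\xi$, and $\xi-Au$ corresponds to $A^*\xi-A^*Au$. Identity \eqref{eq:shift} persists, and \eqref{eq:tikh2} depends only on $A^*\yd$, up to an additive constant. Minimizers still exist. Indeed, the functional is weak$^*$ lower semicontinuous, and choosing $w\in Y$ with $\|A^*\xi-A^*w\|_\infty\le\alpha/2$ gives $F_\xi(h)\ge-\frac12\|w\|_Y^2-\frac\alpha2\|h\|_1$, hence coercivity.

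\begin{definition}[noise response]\label{df:N}
Let $t>0$. A noise $r$ is \emph{$t$-negligible} if $F_r(h)\ge-t\|h\|_1$ for all $h\in\ell^1$. The \emph{response} of a noise $\xi$ is the function
$$N_\xi(t):=\inf\{\|u\|_1:\ \xi-Au\text{ is $t$-negligible}\}.$$
For $\xi\in Y$ we also put $m_\xi(t):=\min_{u\in\ell^1}\bigl(S(\xi-Au)+t\|u\|_1\bigr)$.
\end{definition}

Thus $r$ is $t$-negligible if zero is a regularized solution for the data $r$ and the parameter $t$. In the Hilbert case this means $\|A^*r\|_\infty\le t$, and $N_\xi(t)$ is the optimal value of the Dantzig selector \cite{CT} applied to pure noise. The function $N_\xi$ is non-increasing, and $N_{\xi-Av}(t)\le N_\xi(t)+\|v\|_1$.

\begin{proposition}\label{pro:N}
\begin{itemize}
\item[(i)] The residual $\rho_\alpha:=\yd-A\xad$ is $\alpha$-negligible.
\item[(ii)] Each minimizer $v_t$ of $F_\xi+t\|\cdot\|_1$ satisfies $N_\xi(t)\le\|v_t\|_1\le3N_\xi(t/2)$.
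\item[(iii)] For $\xi\in Y$ we have $tN_\xi(t)\le m_\xi(t)\le S(\xi)$ and
$$m_\xi(\alpha)=\frac1p\operatorname{dist}(\xi,\range(A))^p+\int_0^\alpha\|v_t\|_1\,\mathrm dt.$$
\end{itemize}
\end{proposition}

\begin{proof}
Comparing $\xad$ with $\xad+h$ and using \eqref{eq:shift} gives
$$F_{\rho_\alpha}(h)\ge\alpha\|\xad\|_1-\alpha\|\xad+h\|_1\ge-\alpha\|h\|_1.$$
This proves (i), and with $\xdag=0$ also the first inequality in (ii). If $r=\xi-Au$ is $t/2$-negligible, then
$$0\ge F_r(v_t-u)+t\|v_t\|_1-t\|u\|_1\ge\tfrac t2\|v_t\|_1-\tfrac{3t}2\|u\|_1,$$
which gives the second one. The inequalities in (iii) follow from (ii) and from the choice $u=0$. Finally, $m_\xi$ is concave, has the supergradient $\|v_t\|_1$ at $t$, and tends to $\inf_uS(\xi-Au)$ as $t\to0$.
\end{proof}

A parameter choice requires a single number as noise level. We obtain it by comparing $N_\xi$ with a prescribed function.

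\begin{definition}[weak noise level]\label{df:level}
A \emph{profile} is a continuous non-increasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to\infty$ as $t\to0$. We put
$$|\xi|_\omega:=\inf\bigl\{\delta>0:\ N_\xi(\delta^{p-1}t)\le\delta\,\omega(t)\text{ for all }t>0\bigr\}\in[0,\infty].$$
For $\omega(t)=1/(pt)$ we write $|\xi|_*$.
\end{definition}

The expression $\delta\omega(s/\delta^{p-1})$ is continuous and increasing in $\delta$. Hence the condition in braces holds for a given $\delta>0$ if and only if $|\xi|_\omega\le\delta$. Scaling shows that $|\lambda\xi|_\omega=\lambda|\xi|_\omega$ for $\lambda>0$. By Proposition~\ref{pro:N},
\begin{equation}\label{eq:star}
|\xi|_*=\Bigl(p\sup_{t>0}tN_\xi(t)\Bigr)^{1/p}\le\|\xi\|_Y.
\end{equation}
For $\xi\in\overline{\range(A)}$ the same proposition gives $\|\xi\|_Y^p=p\int_0^\infty\|v_t\|_1\,\mathrm dt$, so $|\cdot|_*$ is the weak-type counterpart of the norm. The second noise in Example~\ref{ex:diag} has $|\xi|_*\le\sqrt2\,\delta$ for all $n$.

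The sharp form of our result needs a convexity property of the data space.

\begin{assumption}[$p$-convexity]\label{as:Y}
We have $p\ge2$, and there is $\kappa\in(0,1]$ with
$$S(y)+S(y')-2S\bigl(\tfrac{y+y'}2\bigr)\ge\kappa S(y-y')\qquad\text{for all }y,y'\in Y.$$
\end{assumption}

This holds in the Hilbert case with $\kappa=\frac12$. It also holds for $Y=L^q$ with $1<q<\infty$ and $p=\max\{2,q\}$, see \cite{BCL}. It implies $F_r(h)\ge2F_r(h/2)+\kappa S(Ah)$, which in the Hilbert case is also true for $r\notin Y$. Consequently
\begin{equation}\label{eq:growth}
F_r(h)\ge\kappa S(Ah)-t\|h\|_1\qquad\text{if $r$ is $t$-negligible.}
\end{equation}

\begin{theorem}\label{th:main}
Let $\xdag\in\ell^1$, $\beta\in(0,1]$ and $\alpha>0$.
\begin{itemize}
\item[(i)] For every Banach space $Y$, every $p\ge1$ and every $\xi\in Y$,
$$N_\xi(\alpha)\le\err\le\frac1\beta\Bigl(\Psi_\beta(2^{p-1}\alpha)+\frac{3m_\xi(\alpha)}\alpha\Bigr).$$
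\item[(ii)] Under Assumption~\ref{as:Y}, for every noise $\xi$ and every $\theta\in(0,\beta)$,
$$N_\xi(\alpha)\le\err\le\frac{\Psi_\beta(\alpha/\kappa)+3N_\xi(\theta\alpha)}{\beta-\theta}.$$
\item[(iii)] Under Assumption~\ref{as:Y}, let $\omega$ be a profile, $\delta>0$ and $1+2/\beta<\tau_1<\tau_2$. Suppose that $|\xi|_\omega\le\delta$ and that $\alpha$ satisfies the discrepancy principle
\begin{equation}\label{eq:dp}
\tau_1\delta<|\yd-A\xad|_\omega\le\tau_2\delta.
\end{equation}
Then
\begin{equation}\label{eq:rate}
\err\le C\inf_{t>0}\bigl(\Psi_\beta(\delta^{p-1}t)+\delta\,\omega(t)\bigr),
\end{equation}
where $C$ depends only on $\beta,\kappa,p,\tau_1,\tau_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $d:=\xad-\xdag$. Since $\xi-Ad=\rho_\alpha$ is $\alpha$-negligible, we have $N_\xi(\alpha)\le\|d\|_1$. This is the lower bound in (i) and (ii).

For arbitrary $u\in\ell^1$ set $r:=\xi-Au$ and $h:=d-u$. We compare $\xad$ with $\xdag+u$ in \eqref{eq:tikh2}. By \eqref{eq:shift},
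\begin{equation}\label{eq:basic}
\|\xad\|_1-\|\xdag\|_1\le\|u\|_1-\frac{F_r(h)}\alpha.
\end{equation}
Since $\|\xdag+h\|_1\le\|\xad\|_1+\|u\|_1$, definition \eqref{eq:Psi} gives, for every $\lambda>0$,
\begin{equation}\label{eq:basic2}
\beta\|h\|_1\le\Psi_\beta(\lambda)+2\|u\|_1+\frac{S(Ah)}\lambda-\frac{F_r(h)}\alpha.
\end{equation}

For (i) we use $S(Ah)\le2^{p-1}(S(r-Ah)+S(r))$, that is, $F_r(h)\ge2^{1-p}S(Ah)-2S(r)$. With $\lambda=2^{p-1}\alpha$ and $\|d\|_1\le\|h\|_1+\|u\|_1$ we obtain
$$\beta\|d\|_1\le\Psi_\beta(2^{p-1}\alpha)+3\|u\|_1+\frac{2S(r)}\alpha.$$
Minimizing over $u$ proves (i).

For (ii) let $r$ be $\theta\alpha$-negligible and take $\lambda=\alpha/\kappa$. Then \eqref{eq:growth} and \eqref{eq:basic2} give $(\beta-\theta)\|h\|_1\le\Psi_\beta(\alpha/\kappa)+2\|u\|_1$. We again use $\|d\|_1\le\|h\|_1+\|u\|_1$ and take the infimum over all such $u$.

For (iii) put $\theta:=2/(\tau_1-1)<\beta$. We first show that the left inequality in \eqref{eq:dp} implies
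\begin{equation}\label{eq:cone}
\|\xad\|_1-\|\xdag\|_1\le\theta\|d\|_1.
\end{equation}
By that inequality there is $t_1>0$ such that, with $s_1:=(\tau_1\delta)^{p-1}t_1$ and $s_0:=\delta^{p-1}t_1$,
$$N_{\rho_\alpha}(s_1)>\tau_1\delta\,\omega(t_1)\ge\tau_1N_\xi(s_0).$$
Since $N_{\rho_\alpha}(\alpha)=0$, we have $s_1<\alpha$, and $p\ge2$ gives $s_0\le\alpha/\tau_1$. Choose $u$ such that $r=\xi-Au$ is $s_0$-negligible and $\tau_1\|u\|_1\le N_{\rho_\alpha}(s_1)$. Then $\rho_\alpha+Ah=r$ is $s_1$-negligible, so
$$\|h\|_1\ge N_{\rho_\alpha}(s_1)\ge\tau_1\|u\|_1.$$
Hence the right-hand side of \eqref{eq:basic} is at most $2\|h\|_1/\tau_1$, while $\|d\|_1\ge(1-1/\tau_1)\|h\|_1$. This proves \eqref{eq:cone}. For later use we note that the same inequalities give
\begin{equation}\label{eq:large}
\|d\|_1\ge(\tau_1-1)\,\delta\,\omega\bigl(\alpha/(\tau_1\delta)^{p-1}\bigr).
\end{equation}

Now we use the right inequality in \eqref{eq:dp}. Let $t>0$ be arbitrary and $s:=(\tau_2\delta)^{p-1}t$. Both $N_\xi(s)$ and $N_{\rho_\alpha}(s)$ are at most $\tau_2\delta\omega(t)$. So we can choose new elements $u,v\in\ell^1$ such that $r:=\xi-Au$ and $r':=\rho_\alpha-Av$ are $s$-negligible and
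$$b:=\|u\|_1+\|v\|_1\le3\tau_2\delta\,\omega(t).$$
For $g:=d-u+v$ we have $r'=r-Ag$, and therefore $F_r(g)+F_{r'}(-g)=0$ by \eqref{eq:shift}. Applying \eqref{eq:growth} to both terms yields
$$\kappa S(Ag)\le s\|g\|_1.$$
From \eqref{eq:cone} and $\|g-d\|_1\le b$ we get $\|\xdag+g\|_1-\|\xdag\|_1\le\theta\|g\|_1+2b$. With $\lambda:=2s/(\kappa(\beta-\theta))$, definition \eqref{eq:Psi} now gives
$$\beta\|g\|_1\le\Psi_\beta(\lambda)+\theta\|g\|_1+2b+\frac{\beta-\theta}2\|g\|_1.$$
Thus
$$\|d\|_1\le\|g\|_1+b\le\frac{2\Psi_\beta(\lambda)+5b}{\beta-\theta}.$$
By Proposition~\ref{pro:Psi}(i), $\Psi_\beta(\lambda)\le C\Psi_\beta(\delta^{p-1}t)$. Taking the infimum over $t$ proves \eqref{eq:rate}.
\end{proof}

The rule \eqref{eq:dp} can always be carried out, with the usual convention for small data.

\begin{proposition}\label{pro:exist}
Let $\omega,\delta,\tau_1,\tau_2$ be as in Theorem~\ref{th:main}(iii), let Assumption~\ref{as:Y} hold and let $|\xi|_\omega\le\delta$. If $|\yd|_\omega>\tau_2\delta$, then some $\alpha>0$ satisfies \eqref{eq:dp}. Otherwise \eqref{eq:rate} holds with $0$ in place of $\xad$.
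\end{proposition}

\begin{proof}
The last step of the preceding proof uses only \eqref{eq:cone} and the upper bound for the residual. If $|\yd|_\omega\le\tau_2\delta$, both hold for the element $0$. So let $|\yd|_\omega>\tau_2\delta$.

The functional in \eqref{eq:tikh2} is strictly convex, so $\xad$ is unique. It depends continuously on $\alpha$. Indeed, if $\alpha_j\to\alpha>0$, the minimizers are bounded. By weak$^*$ lower semicontinuity of both terms in \eqref{eq:tikh2} they converge weakly$^*$ to $\xad$, and their norms converge to $\|\xad\|_1$. In $\ell^1$ this implies convergence in norm.

The continuous convex function $F_{\yd}$ has a subgradient at $0$. Hence $x^\delta_{\bar\alpha}=0$ and $\rho_{\bar\alpha}=\yd$ for some large $\bar\alpha$. For small $\alpha$ we have $|\rho_\alpha|_\omega\le\tau_1\delta$, since otherwise \eqref{eq:cone} gives $(1-\theta)\|d\|_1\le2\|\xdag\|_1$, contradicting \eqref{eq:large}. Join such an $\alpha$ to $\bar\alpha$ by a finite increasing sequence $(\alpha_j)$ along which consecutive minimizers differ by at most $(\tau_2-\tau_1)\delta\omega(T)$, where $T:=\bar\alpha/(\tau_2\delta)^{p-1}$. Let $j$ be the first index with $|\rho_{\alpha_j}|_\omega>\tau_1\delta$. Then $N_{\rho_{\alpha_j}}((\tau_2\delta)^{p-1}t)$ vanishes for $t\ge T$. For $t<T$, comparison with $\rho_{\alpha_{j-1}}$ bounds it by
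$$\tau_1\delta\omega(t)+(\tau_2-\tau_1)\delta\omega(T)\le\tau_2\delta\omega(t).$$
So $\alpha_j$ satisfies \eqref{eq:dp}.
\end{proof}

We now compare Theorem~\ref{th:main} with the rates of \cite{FH,FG}.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:Y} and (VIE) hold, and let $\alpha_\delta=\delta^p/(p\varphi(\delta))$.
\begin{itemize}
\item[(i)] If $|\xi|_*\le\delta$, then \eqref{eq:dp} with $|\cdot|_*$ yields $\err\le C\varphi(\delta)$.
\item[(ii)] Let $(\xi_\delta)_{\delta>0}$ be any family of noises. The rate $\err=\cO(\varphi(\delta))$ holds with $\alpha=K\alpha_\delta$ for some $K>0$ if and only if $N_{\xi_\delta}(K'\alpha_\delta)=\cO(\varphi(\delta))$ for some $K'>0$.
\item[(iii)] Let $p=2$, let $\varphi$ be given by \eqref{eq:phi}, and let $\omega(t)=t^{-\nu}$ with $\nu>0$. If $|\xi|_\omega\le\delta$, then \eqref{eq:dp} yields \eqref{eq:scale}.
\end{itemize}
\end{corollary}

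\begin{proof}
We use Proposition~\ref{pro:Psi} in each part. For (i) take $t=\alpha_\delta/\delta^{p-1}$ in \eqref{eq:rate}. Part (ii) follows from Theorem~\ref{th:main}(ii), with $K'=K$ in one direction and $K=K'/\theta$ in the other. For (iii) take $t=\gamma_n^{-2/(1+\nu)}$ in \eqref{eq:rate}.
\end{proof}

\begin{remark}
In an arbitrary Banach space, Theorem~\ref{th:main}(i) with $\alpha=2^{1-p}\alpha_\delta$ and $m_\xi\le\delta^p/p$ recovers the rate $\varphi(\delta)$. It gives more for every noise of fixed shape, $\xi=\delta\xi_0$ with $\xi_0\in\overline{\range(A)}$. Suppose that $\varphi(t)\le Ct^\mu$ with $0<\mu<1$, so that $\Psi_\beta(\alpha)\le C'\alpha^{\mu/(p-\mu)}$. For $\alpha=\lambda\delta^{p-\mu}$ the error is at most a constant times
$$\delta^\mu\bigl(\lambda^{\mu/(p-\mu)}+\lambda^{-1}m_{\xi_0}(\lambda\delta^{1-\mu})\bigr).$$
Since $m_{\xi_0}(t)\to0$ as $t\to0$, this is $o(\delta^\mu)$ if $\lambda=\lambda(\delta)$ tends to zero slowly enough.
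\end{remark}

\begin{remark}\label{rem:convex}
Assumption~\ref{as:Y} cannot be omitted from Theorem~\ref{th:main}(ii). Equip $Y\times\R$ with the maximum norm, let $A$ map into the first factor, and take $\xi=(0,\delta)$ with $0<\delta<\|A\xdag\|_Y$. Then $N_\xi\equiv0$. The element $(1-\delta/\|A\xdag\|_Y)\xdag$ minimizes the residual, so $\xad$ cannot have a larger norm than this element. The error is therefore at least $\delta\|\xdag\|_1/\|A\xdag\|_Y$ for all $\alpha$, although $\Psi_\beta(\alpha)\to0$ as $\alpha\to0$ for $\beta<1$.
\end{remark}

In the Hilbert case the bias function also enters lower bounds.

\begin{proposition}\label{pro:converse}
In the Hilbert case let $\theta\in(0,1)$ and $\alpha>0$.
\begin{itemize}
\item[(i)] For every noise, $\Psi_{-\theta}(\alpha)\le(1+\theta)\bigl(\err+N_\xi(\theta\alpha)\bigr)$.
\item[(ii)] Let $E_\theta(\alpha)$ be the supremum of $\err$ over all $\theta\alpha$-negligible $\xi\in Y$. Then
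$$\frac{\Psi_\theta(\alpha)}{1+\theta}\le E_\theta(\alpha)\le\frac{2\Psi_\beta(\alpha)}{\beta-\theta}\qquad\text{for all }\beta\in(\theta,1].$$
\end{itemize}
\end{proposition}

\begin{proof}
Let $r=\xi-Au$ be $\theta\alpha$-negligible, $d=\xad-\xdag$ and $g\in\ell^1$. Comparing $\xad$ with $\xdag+u+g$ gives
$$F_r(d-u)+\alpha\|\xad\|_1\le F_r(g)+\alpha\|\xdag+g\|_1+\alpha\|u\|_1.$$
The left-hand side is at least $-\theta\alpha(\|d\|_1+\|u\|_1)+\alpha(\|\xdag\|_1-\|d\|_1)$. Hence
$$\frac{\la A^*r,g\ra}\alpha-\|\xdag+g\|_1+\|\xdag\|_1-\frac{S(Ag)}\alpha\le(1+\theta)(\|d\|_1+\|u\|_1).$$
The first term is at least $-\theta\|g\|_1$, which proves (i). For (ii) take $u=0$. As $\range(A^*)$ is dense in $c_0$, the supremum of the first term over all $\theta\alpha$-negligible $\xi\in Y$ equals $\theta\|g\|_1$. This gives the lower bound. The upper bound follows from Theorem~\ref{th:main}(ii) and Proposition~\ref{pro:Psi}(i).
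\end{proof}

In particular, any estimate $E_\theta\le\psi$ implies \eqref{eq:vi} with $\beta=\theta$ and $\varphi(t)=\inf_\alpha(2\psi(\alpha)+t^2/(2\alpha))$. So a variational inequality is also necessary for an upper bound of the form \eqref{eq:intro}.

\section{Convergence rates for white noise}\label{s4}

We stay in the Hilbert case. Let $W$ be Gaussian white noise on $Y$, that is, a centered Gaussian process $(W(y))_{y\in Y}$ whose covariance is the inner product. Put $z_k:=W(Ae^{(k)})$. If $z\in c_0$ almost surely, then $\xi=\varepsilon W$ with $\varepsilon>0$ is an admissible noise, given by $A^*\xi:=\varepsilon z$.

The requirement $z\in c_0$ is needed for the method to be defined for all $\alpha$. Suppose that $\varepsilon|z_k|\ge\alpha'>\alpha$ for infinitely many $k$. By Mazur's lemma, convex combinations $x$ of the corresponding $(\operatorname{sgn}z_k)e^{(k)}$ can have arbitrarily small $\|Ax\|_Y$. Along the elements $x/\|Ax\|_Y$ the functional $\frac12\|A(\cdot-\xdag)\|_Y^2-\varepsilon\la z,\cdot\ra+\alpha\|\cdot\|_1$ then tends to $-\infty$.

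We shall see that the response of $W$ is governed by the small ball function
$$\Lambda(t):=-\log\PP(\|z\|_\infty\le t),\qquad t>0.$$
As an intermediate quantity we use
$$R(t):=\min\{\|w\|_Y:\ \|z-A^*w\|_\infty\le t\},$$
which is the measure of noise employed in \cite{BHK}. The following facts on Gaussian measures can be found in \cite{Bogachev}. They apply because the Cameron--Martin unit ball of $z$ is the image of the unit ball of $Y$ under $A^*$. The function $\Lambda$ is finite, positive, non-increasing and convex, so $\Lambda(t)/t$ is a profile. With $\Phi$ the standard normal distribution function, we have for $w\in Y$ and $s\ge0$
\begin{gather}
e^{-\|w\|_Y^2/2-\Lambda(t)}\le\PP(\|z-A^*w\|_\infty\le t)\le e^{-\Lambda(t)},\label{eq:G1}\\
\PP(R(t)\le s)\ge\Phi\bigl(\Phi^{-1}(e^{-\Lambda(t)})+s\bigr),\label{eq:G2}\\
\PP(\|z\|_\infty\le t)\ge\prod_{k=1}^\infty\PP(|z_k|\le t).\label{eq:G3}
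\end{gather}
These are the Cameron--Martin and Anderson inequalities, the Gaussian isoperimetric inequality, and \v Sid\'ak's inequality. The sign $\asymp$ stands for two-sided bounds with positive constants.

\begin{theorem}\label{th:white}
\begin{itemize}
\item[(i)] Let $z\in c_0$ almost surely and $\omega(t)=\Lambda(t)/t$. Then $|W|_\omega<\infty$ almost surely. For $K\ge1$, on the event $\{|W|_\omega\le K\}$, the rule \eqref{eq:dp} with $\delta=K\varepsilon$ yields
$$\err\le CK\inf_{t>0}\Bigl(\Psi_\beta(\varepsilon t)+\frac{\varepsilon\Lambda(t)}t\Bigr)$$
for all $\xdag\in\ell^1$ and all $\varepsilon>0$.
\item[(ii)] Let $\|Ae^{(k)}\|_Y\le ck^{-a}$ for all $k$, with $a>0$. Then almost surely $z\in c_0$ and $|W|_\omega<\infty$ for $\omega(t)=t^{-1-1/a}$. On $\{|W|_\omega\le K\}$ the corresponding rule yields
$$\err\le CK\inf_{n\in\N}\bigl(\sigma_n+\gamma_n^{(2a+2)/(2a+1)}\varepsilon\bigr).$$
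\item[(iii)] Let $z\in c_0$ almost surely and $\Lambda(t)\asymp t^{-b}$ as $t\to0$, with $b>0$. Then almost surely there is $t_0>0$ such that $N_W(t)\asymp t^{-1-b}$ for $t\le t_0$, with deterministic constants.
\end{itemize}
\end{theorem}

\begin{proof}
Let $w$ attain $R(t)$. If $w-Au$ is $t$-negligible, then $W-Au$ is $2t$-negligible. Proposition~\ref{pro:N}(iii) therefore gives
\begin{equation}\label{eq:NR}
N_W(2t)\le N_w(t)\le\frac{R(t)^2}{2t}.
\end{equation}
Since $\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$, we have $\Phi^{-1}(e^{-\Lambda(t)})\ge-\sqrt{2\Lambda(t)}$. Hence \eqref{eq:G2} implies
$$\PP\bigl(R(t)^2>8\Lambda(t)\bigr)\le e^{-\Lambda(t)}\le\PP(|z_1|\le t)\le\frac t{\|Ae^{(1)}\|_Y}.$$
By the Borel--Cantelli lemma, almost surely $R(2^{-j})^2\le8\Lambda(2^{-j})$ for all large $j$. Choosing $j$ with $t\le2^{-j}<2t$, we find from \eqref{eq:NR} a random $t_1>0$ such that
\begin{equation}\label{eq:Nup}
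N_W(4t)\le4\Lambda(t)/t\qquad\text{for }t\le t_1.
\end{equation}
As $N_W(s)=0$ for $s\ge\|z\|_\infty$, it follows that $|W|_\omega\le\max\{4,\|z\|_\infty/t_1\}$. The estimate in (i) is now a consequence of \eqref{eq:rate} and Proposition~\ref{pro:Psi}(i).

In (ii) the Borel--Cantelli lemma gives $z\in c_0$. Put $H(s):=-\log(2\Phi(s)-1)$. This function is decreasing, has a logarithmic singularity at zero and has Gaussian decay at infinity. By \eqref{eq:G3},
$$\Lambda(t)\le\sum_{k=1}^\infty H(tk^a/c)\le(c/t)^{1/a}\int_0^\infty H(s^a)\,\mathrm ds=C't^{-1/a}.$$
The claims follow from (i) and Corollary~\ref{cor:rates}(iii) with $\nu=1+1/a$.

The upper bound in (iii) is \eqref{eq:Nup}. For the lower bound we first estimate $R$ from below, using the packing argument of Kuelbs and Li \cite{KL}. Let $L\ge1$ and $s>0$, and let $w_1,\dots,w_J\in Y$ satisfy $\|w_i\|_Y\le s$ and $\|A^*w_i-A^*w_j\|_\infty>2t$ for $i\ne j$. The balls of radius $Lt$ around the points $LA^*w_i$ are disjoint, so \eqref{eq:G1} gives $J\le\exp(L^2s^2/2+\Lambda(Lt))$. Take a maximal such family. If $R(t)\le s$, then $z$ is within distance $3t$ of some $A^*w_i$. Using \eqref{eq:G1} again,
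$$\PP(R(t)\le s)\le\exp\bigl(L^2s^2/2+\Lambda(Lt)-\Lambda(3t)\bigr).$$
Fix $L$ so large that $\Lambda(Lt)\le\Lambda(3t)/2$ for small $t$, and put $s^2=\Lambda(3t)/(2L^2)$. The probability is then at most $e^{-\Lambda(3t)/4}$, which is summable along $t=2^{-j}$. Together with the upper bound for $R(2^{-j})$ and the monotonicity of $R$, this shows that almost surely
\begin{equation}\label{eq:R}
c_1t^{-b}\le R(t)^2\le c_2t^{-b}\qquad\text{for all small }t,
\end{equation}
with deterministic $c_1,c_2>0$.

Finally let $\|z-A^*Au\|_\infty\le t$, and let $w$ attain $R(Mt)$ for some $M>1$. Then $R(t)\le\|Au\|_Y$ and
$$\|Au\|_Y^2-\|w\|_Y^2\le2\la A^*Au-A^*w,u\ra\le2(M+1)t\|u\|_1.$$
Hence $R(t)^2-R(Mt)^2\le2(M+1)tN_W(t)$. Choosing $M$ with $c_2M^{-b}\le c_1/2$ and applying \eqref{eq:R} completes the proof.
\end{proof}

The probability of the event in (i) tends to one as $K\to\infty$, and the event depends neither on $\xdag$ nor on $\varepsilon$. For $\beta<1$, the choice $t=1$ shows that the bound in (i) tends to zero for every $\xdag$ and is $\cO(\varepsilon)$ if $\xdag$ is sparse.

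\section{Two examples: Haar wavelets and a bidiagonal operator}\label{s5}

Both operators in this section are taken from \cite{FH}, where it is shown that $e^{(1)}\notin\range(A^*)$ for each of them. Both satisfy Assumption~\ref{as:A}. We take $p=2$ and put
$$B(\alpha):=\sum_{k=1}^\infty\min\{|\xdag_k|,\alpha k^2\}.$$

First let $Y=L^2(0,1)$, let $(\psi_k)_{k\in\N}$ be the orthonormal Haar system, and let
$$(Ax)(s):=\int_0^s\sum_{k=1}^\infty x_k\psi_k(t)\,\mathrm dt.$$
Here $\psi_1=1$. For $2^j<k\le2^{j+1}$ the function $\psi_k$ is supported on a dyadic interval $I_k$ of length $2^{-j}$, and we call $j$ the level of $k$. For $k\ge2$ the image $Ae^{(k)}$ is the hat function on $I_k$ with slopes $\pm|I_k|^{-1/2}$. It has height $|I_k|^{1/2}/2$, integral $|I_k|^{3/2}/4$ and norm $|I_k|/\sqrt{12}$.

\begin{proposition}\label{pro:haar}
For each $\beta\in[-\frac14,1)$ we have $\Psi_\beta(\alpha)\asymp B(\alpha)$, with constants depending only on $\beta$. Consequently there are absolute constants $c,C>0$ such that, for all $\xdag$, $\xi$ and $\alpha$,
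\begin{equation}\label{eq:haar}
\max\{N_\xi(\alpha),\,cB(\alpha)-N_\xi(\alpha/4)\}\le\err\le C\bigl(B(\alpha)+N_\xi(\alpha/4)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We begin with the upper bound for $\Psi_\beta$. For $y=Ah$ we have $h_1=y(1)$. If $I_k=[a,b]$ has midpoint $m$, then
$$h_k=|I_k|^{-1/2}\bigl(2y(m)-y(a)-y(b)\bigr).$$
Fix an integer $l\ge2$ with $50\cdot2^{-l/2}\le1-\beta$, and put $\lambda=2^{-l}|I_k|$. Replace $y(a)$, $y(b)$ and the two copies of $y(m)$ by the means of $y$ over $[a,a+\lambda]$, $[b-\lambda,b]$, $[m-\lambda,m]$ and $[m,m+\lambda]$. Replace $y(1)$ by the mean over $[1-2^{-l},1]$. This defines functionals $\la\eta_k,y\ra$ with $\eta_k\in L^2(0,1)$.

For $k\ge2$ the function $\eta_k$ is supported in $I_k$, is orthogonal to affine functions, is constant on dyadic intervals of length $\lambda$, and has $\|\eta_k\|_Y^2=2^{l+2}|I_k|^{-2}\le2^{l+2}k^2$. In particular, two such functions are orthogonal if their indices are distinct and their levels are congruent modulo $l$. Bessel's inequality gives
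\begin{equation}\label{eq:bessel}
\sum_{k=1}^\infty k^{-2}\la\eta_k,y\ra^2\le C_l\|y\|_Y^2.
\end{equation}

Put $[Dh]_k:=h_k-\la\eta_k,Ah\ra$. We estimate the columns of $D$. The Cauchy--Schwarz inequality gives $|[De^{(n)}]_1|\le2^{-l/2}$. For $k\ge2$ the entry $[De^{(n)}]_k$ vanishes if $Ae^{(n)}$ is affine on $I_k$. This leaves only the case $n\ge2$ and $I_k\supseteq I_n$. For each $i\ge0$ there is at most one such $k$ with $|I_k|=2^i|I_n|$, and the height and the slope of the hat function give
$$|[De^{(n)}]_k|\le4|I_k|^{-1/2}\min\{|I_n|^{1/2},\lambda|I_n|^{-1/2}\}=4\min\{2^{-i/2},2^{i/2-l}\}.$$
Summing these bounds, $\|D\|_{\ell^1\to\ell^1}\le25\cdot2^{-l/2}\le(1-\beta)/2$. Componentwise use of the triangle inequality shows that
\begin{equation}\label{eq:min}
\beta\|h\|_1-\|\xdag+h\|_1+\|\xdag\|_1\le2\sum_{k=1}^\infty\min\{|\xdag_k|,|h_k|\}-(1-\beta)\|h\|_1.
\end{equation}
With $g_k:=|\la\eta_k,Ah\ra|$, the right-hand side is at most $2\sum_k\min\{|\xdag_k|,g_k\}$. By \eqref{eq:bessel},
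\begin{equation}\label{eq:compmax}
\Psi_\beta(\alpha)\le\sum_{k=1}^\infty\sup_{g\ge0}\Bigl(2\min\{|\xdag_k|,g\}-\frac{g^2}{2C_l\alpha k^2}\Bigr)\le2B(C_l\alpha)\le CB(\alpha).
\end{equation}

For the lower bound it suffices to treat $\beta=-\frac14$. Let $q:=2^{-3/2}$. Put $v^{(k)}:=e^{(k)}$ for $k\le2$ and $v^{(k)}:=e^{(k)}-qe^{(k')}$ for $k\ge3$, where $I_{k'}$ is the dyadic parent of $I_k$. For $k\ge3$ the function $b_k:=Av^{(k)}/|I_k|$ is supported in $I_{k'}$ and has mean zero. Its Lipschitz constant is $\cO(|I_k|^{-3/2})$ and its $L^1$-norm is $\cO(|I_k|^{1/2})$. So if $|I_n|=2^{-i}|I_k|$ with $i\ge0$, then $\la b_k,b_n\ra=\cO(2^{-3i/2})$, and this product vanishes unless $I_{n'}\subseteq I_{k'}$. For fixed $i$ these entries form a matrix with at most $2^{i+1}$ nonzero entries in each row and at most two in each column. By Schur's test its norm on $\ell^2$ is $\cO(2^{-i})$. Summation over $i$ shows that the Gram matrix of $(b_k)$ is bounded. Therefore
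$$\Bigl\|\sum_kc_kAv^{(k)}\Bigr\|_Y^2\le C_0\sum_k\frac{c_k^2}{k^2}\qquad\text{for all }(c_k)\in\ell^1.$$
Now set
$$\mu_k:=\min\Bigl\{|\xdag_k|,\frac{\alpha k^2}{4C_0}\Bigr\},\qquad M:=\sum_k\mu_k,\qquad h:=-\sum_k(\operatorname{sgn}\xdag_k)\mu_kv^{(k)}.$$
Then $\|h\|_1\le(1+q)M$, $\|\xdag\|_1-\|\xdag+h\|_1\ge(1-q)M$ and $S(Ah)/\alpha\le M/8$. Since $1-q-(1+q)/4>1/4$, we obtain $\Psi_{-1/4}(\alpha)\ge M/8\ge cB(\alpha)$.

Estimate \eqref{eq:haar} follows from Theorem~\ref{th:main}(ii) and Proposition~\ref{pro:converse}(i) with $\beta=\frac12$ and $\theta=\frac14$.
\end{proof}

For white noise the two sides of \eqref{eq:haar} match. Moreover, for each non-sparse solution the discrepancy principle has the same order as the best parameter, even if the latter is chosen with knowledge of $\xdag$ and $W$.

\begin{proposition}\label{pro:haarwhite}
Let $\xi=\varepsilon W$ and $\chi(\varepsilon):=\inf_{\alpha>0}(B(\alpha)+\varepsilon^3/\alpha^2)$. The following statements hold on one event of probability one.
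\begin{itemize}
\item[(i)] There is $t_0>0$ such that, with absolute constants,
$$\err\asymp B(\alpha)+\frac{\varepsilon^3}{\alpha^2}\qquad\text{for all }\xdag\in\ell^1,\ \varepsilon>0,\ 0<\alpha\le t_0\varepsilon.$$
\item[(ii)] For $\omega(t)=t^{-2}$ we have $|W|_\omega<\infty$. If $K\ge\max\{1,|W|_\omega\}$ and $3<\tau_1<\tau_2$, then \eqref{eq:dp} with $\delta=K\varepsilon$ yields $\err\le CK\chi(\varepsilon)$.
\item[(iii)] If $\xdag$ is not sparse, then $\inf_{\alpha>0}\err\ge c\chi(\varepsilon)$ for all small $\varepsilon$, with an absolute constant $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
As $\|Ae^{(k)}\|_Y=\cO(1/k)$, the proof of Theorem~\ref{th:white}(ii) gives $\Lambda(t)\le C/t$. For small $t$ choose $j$ with $t\le2^{-j}/\sqrt{12}<2t$. The $2^j$ variables $z_k$ of level $j$ are independent and have standard deviation at least $t$. Hence $\Lambda(t)\ge2^jH(1)\ge c/t$. By Theorem~\ref{th:white}(iii),
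$$N_\xi(\alpha)=\varepsilon N_W(\alpha/\varepsilon)\asymp\varepsilon^3/\alpha^2\qquad\text{for }\alpha\le t_0\varepsilon.$$
In this range $N_\xi(\alpha/4)\le CN_\xi(\alpha)\le C\err$, so \eqref{eq:haar} gives (i). Part (ii) follows from Theorem~\ref{th:white}(ii), estimate \eqref{eq:rate} with some $\beta\in(2/(\tau_1-1),1)$, and Proposition~\ref{pro:haar}.

In (iii) the range $\alpha\le t_0\varepsilon$ is covered by (i). For $\alpha>t_0\varepsilon$, estimate \eqref{eq:haar} bounds the error from below by $cB(t_0\varepsilon)-\varepsilon N_W(t_0/4)$. Since $\xdag$ has infinite support, $B(t_0\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$. The claim follows because $\chi(\varepsilon)\le B(t_0\varepsilon)+\varepsilon/t_0^2$.
\end{proof}

If $|\xdag_k|\asymp k^{-s}$ with $s>1$, then $B(\alpha)\asymp\alpha^{(s-1)/(s+2)}$ for small $\alpha$, and so
$$\chi(\varepsilon)\asymp\varepsilon^{(s-1)/(s+1)}.$$
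For this operator the bound $\gamma_n=\cO(n^2)$ of \cite{FH} gives the rate $\delta^{(s-1)/(s+1)}$ when $\|\xi\|_Y\le\delta$. The same exponent thus holds for white noise, whose norm is infinite, and there it is exact. Under the condition $|\xi|_*\le\delta$, estimate \eqref{eq:rate} gives the faster rate $\delta^{(s-1)/(s+1/2)}$.

Our second example shows that the threshold $\theta<\beta$ in Theorem~\ref{th:main}(ii) cannot be raised, and that the order of $\Psi_\beta$ may depend on $\beta$.

\begin{example}[bidiagonal operator]\label{ex:bi}
Let $Y=\ell^2$ and $[Ax]_k=(x_k-x_{k+1})/k$. Fix $s>1$, and let $\xdag_k=k^{-s}$ if $3\mid k$ and $\xdag_k=0$ otherwise. For $3\mid k$ put $g_k:=k(|[Ah]_{k-1}|+|[Ah]_k|)$. Then
$$|h_k|\le\tfrac13\bigl(|h_{k-1}|+|h_k|+|h_{k+1}|\bigr)+g_k,\qquad\sum_{3\mid k}k^{-2}g_k^2\le2\|Ah\|_Y^2.$$
Inequality \eqref{eq:min} with $\beta=\frac13$ and the computation in \eqref{eq:compmax} give
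$$\Psi_{1/3}(\alpha)\le2B(2\alpha)=\cO\bigl(\alpha^{(s-1)/(s+2)}\bigr).$$
Now let $\beta>\frac13$ and $h_k:=-(3n)^{-s}(1-|k-2n|/n)_+$. Then $\|h\|_1\asymp n^{1-s}$ and $\|Ah\|_Y^2=\cO(n^{-2s-3})$. The multiples of $3$ carry a fraction $\frac13+o(1)$ of $\|h\|_1$, and $|h_k|\le\xdag_k$ at these indices. Hence $\|\xdag+h\|_1-\|\xdag\|_1=(\frac13+o(1))\|h\|_1$ as $n\to\infty$. Taking $n=\lceil M\alpha^{-1/(s+4)}\rceil$ with a large constant $M$ gives
$$\Psi_\beta(\alpha)\ge c\,\alpha^{(s-1)/(s+4)}\qquad\text{for small }\alpha.$$
By Proposition~\ref{pro:converse}(ii), the error $E_\theta(\alpha)$ is $\cO(\alpha^{(s-1)/(s+2)})$ for every $\theta<\frac13$. For every $\theta>\frac13$ it is at least of the larger order $\alpha^{(s-1)/(s+4)}$.
\end{example}

\section{Conclusions}

In $p$-convex data spaces the contribution of the noise to the error of $\ell^1$-regularization is described, from both sides and for each individual noise, by the response $N_\xi$. The rates of \cite{FH,FG} therefore hold on a larger class of noise, which can be characterized exactly. They belong to a scale of rates that includes milder noise and white noise, and a discrepancy principle attains each of them.

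Some limits remain. We do not claim a better order than $\varphi(\delta)$ for the worst noise in the ball $\|\xi\|_Y\le\delta$. Without $p$-convexity we obtain only part (i) of Theorem~\ref{th:main}, and Remark~\ref{rem:convex} shows that part (ii) can fail. The upper and lower bounds for the bias involve different values of $\beta$. They agree for the Haar example, but by Example~\ref{ex:bi} not for every operator. Finally, \eqref{eq:dp} is more expensive to evaluate than the classical discrepancy principle, and we do not know whether the condition $\tau_1>1+2/\beta$ can be relaxed to $\tau_1>1$.

\end{document}
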